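# Worst-Case Complexity of the Viscosity-Projection Method with Meir-Keeler Contractions: An Exponential Lower Bound and Its Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations that the viscosity-projection method may need before its residual falls below $\varepsilon$, on subsets of diameter at most one of arbitrary Hilbert spaces. The Meir-Keeler contraction is assumed to satisfy $\|f(x)-f(y)\|^2\le\|x-y\|^2-\Psi(\|x-y\|^2)$, where the convex gauge $\Psi$ is doubling and $\Psi(s)=o(s)$ at zero. We prove that the logarithm of the worst-case count is asymptotic to $\pi$ times the value of an explicit variational problem. If $\Psi(s)\sim\kappa s^{1+a}$, the count is $\exp((c+o(1))\varepsilon^{-a})$ with $c>0$. In this case a single problem in $\ell^2$ with two nonexpansive mappings has residual at least a constant times $(\log(n+2))^{-1/a}$ at every step $n$. Evaluating $f$ only at the steps $2^k$ preserves the limit and lowers the count to $O(\varepsilon^{-2})$.

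## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Given $F:C\times C\to\mathbb R$ and $A:C\to H$, we write $\mathrm{EP}(F,A)$ for the set of $x\in C$ with $F(x,y)+\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Bifunctions are always assumed to vanish on the diagonal and to be monotone, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. For $r>0$, the point $z=F_r^Ax\in C$ is determined by
$$F(z,y)+\langle Ax+r^{-1}(z-x),y-z\rangle\ge0,\quad\forall y\in C.$$

Following Sahu et al. [1], we call $T:C\to C$ an asymptotically $\lambda$-strict pseudocontraction in the intermediate sense, where $0\le\lambda<1$, if
$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2+\lambda\|(I-T^n)x-(I-T^n)y\|^2+e_n\tag{1}$$
with $1\le k_n\to1$ and $0\le e_n\to0$. A mapping $f:C\to C$ is a Meir-Keeler contraction [2] if each $\varepsilon>0$ admits a $\delta>0$ such that $\|x-y\|<\varepsilon+\delta$ implies $\|f(x)-f(y)\|<\varepsilon$.

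In 2000, Moudafi [3] used a Banach contraction to select a particular fixed point. Suzuki [4] later showed that a Meir-Keeler contraction serves as well. In 2012, Kimura and Nakajo [5] combined this idea with the shrinking projection method of Takahashi et al. [6]. In 2013, Wen [7, Theorem 10] obtained the following extension.

**Theorem W.** *For $1\le m\le M$, let $F_m$ be a bifunction as above and let $A_m$ be $\sigma_m$-inverse strongly monotone. Let $T_1,\dots,T_N:C\to C$ be uniformly Lipschitzian and satisfy (1), and let $f$ be a Meir-Keeler contraction of $C$. Suppose that $\Omega=\bigcap_i\mathrm{Fix}(T_i)\cap\bigcap_m\mathrm{EP}(F_m,A_m)$ is nonempty and bounded. Let $\alpha_n\le1$ and $\beta_n\le1-\lambda$ have positive infima, and let $r_{m,n}$ lie in a fixed compact subinterval of $(0,2\min_m\sigma_m)$. Write $n=(h(n)-1)N+i(n)$ with $1\le i(n)\le N$, take $x_1\in C_1=C$, and put*
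$$\begin{aligned}
u_n&=F^{A_M}_{r_{M,n}}\cdots F^{A_1}_{r_{1,n}}x_n,\\
y_n&=(1-\alpha_n\beta_n)u_n+\alpha_n\beta_nT_{i(n)}^{h(n)}u_n,\\
C_{n+1}&=\{w\in C_n:\|y_n-w\|^2\le\|x_n-w\|^2+\theta_n\},\\
x_{n+1}&=P_{C_{n+1}}f(x_n),
\end{aligned}\tag{2}$$
*where the $m$th resolvent is formed with $F_m$ and $\theta_n=(k_{h(n)}-1)\sup_{w\in\Omega}\|x_n-w\|^2+e_{h(n)}$. Then $x_n$ converges in norm to $q=P_\Omega f(q)$.*

Theorem W says nothing about speed. Uniform rates for $\|x_n-q\|$ are unavailable even for simpler iterations (see [8]), so we study the residual $\|x_n-y_n\|$. If $f$ is constant and $\theta_n=0$, the classical telescoping argument gives a residual below $\varepsilon$ within $O(\varepsilon^{-2})$ steps.

For Moudafi's iteration, which has no projection step, Sabach and Shtern [9] obtained residuals of order $1/n$ with a Banach contraction. Kohlenbach and Pinto [10] gave quantitative results for generalized contractions. Pang [11] proved lower bounds for Haugazeau's projection method, in which the projected point is fixed.

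The closest results of which we are aware concern Galerkin solutions on nested subspaces. The sum of $n$ squared increments is $O(n^{1-\delta})$ for inf-sup stable linear problems (Feischl [12]) and for strongly monotone Lipschitzian problems (Feischl and Niederkofler [13]). Gantumur [14] showed that polynomial growth does occur in the linear case. These results require uniform stability, which $I-f$ need not have when $f$ is only a Meir-Keeler contraction.

Our purpose is to determine what the Meir-Keeler hypothesis costs in (2). Let $\operatorname{diam}C\le1$, and describe $f$ by a gauge $\Psi$ satisfying conditions (G1) and (G2) of Section 2. Let $\mathcal N(\varepsilon)$ be the worst-case number of initial steps with residual at least $\varepsilon+\sqrt{\theta_n}$. Theorem 6 states that
$$\log\mathcal N(\varepsilon)\sim\pi\sup\int\frac{\sqrt{\gamma'g'}}{g+\Psi(\gamma)},$$
where $\gamma$ and $g$ range over nondecreasing functions with $\varepsilon^2/2\le\gamma\le1$ and $g\ge0$.

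For instance, under the familiar condition
$$\|f(x)-f(y)\|\le\frac{\|x-y\|}{1+\|x-y\|},\tag{3}$$
the count is $\exp((c+o(1))\varepsilon^{-1/2})$, and one fixed problem has all its residuals bounded below by a multiple of $(\log(n+2))^{-2}$. Thus no polynomial rate can be added to Theorem W, even under (3) and for two nonexpansive mappings. Theorem 7 shows that a small change in the last line of (2) restores the bound $O(\varepsilon^{-2})$ for every Meir-Keeler contraction.

## 2. Preliminaries

We shall use the fact that $z=P_Cx$ if and only if $z\in C$ and
$$\langle z-x,w-z\rangle\ge0,\quad\forall w\in C.\tag{4}$$
For $w\in C_{n+1}$, scheme (2) gives $\|y_n-w\|\le\|x_n-w\|+\sqrt{\theta_n}$. Hence
$$\|x_n-y_n\|\le2\operatorname{dist}(x_n,C_{n+1})+\sqrt{\theta_n}.\tag{5}$$

A *gauge* is a convex function $\Psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and for which $\Phi(s)=s-\Psi(s)$ is nondecreasing. A gauge is strictly increasing and $1$-Lipschitzian. We call $f$ a *$\Psi$-contraction* if
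$$\|f(x)-f(y)\|^2\le\Phi(\|x-y\|^2)\tag{6}$$
for all $x,y$ in its domain.

**Lemma 1** (compare [4]). *A mapping $f:C\to C$ is a Meir-Keeler contraction if and only if it is a $\Psi$-contraction for some gauge $\Psi$.*

*Proof.* For a gauge, $\Phi((\varepsilon+\delta)^2)<\varepsilon^2$ when $\delta$ is small. This gives one implication. Conversely, a Meir-Keeler contraction is nonexpansive. Since $C$ is convex, [4] provides $\rho_k\in(0,1)$ such that $\|f(x)-f(y)\|\le\rho_k\|x-y\|$ whenever $\|x-y\|\ge1/k$. Take $\Psi(s)=\sum_{k\ge1}2^{-k}(1-\rho_k^2)(s-k^{-2})_+$. $\square$

The next lemma is a version of Kirszbraun's theorem that goes back to Grünbaum and Zarantonello [15]. We include a proof of the form needed here.

**Lemma 2** (see [15]). *A $\Psi$-contraction from a subset of $C$ into $C$ extends to a $\Psi$-contraction of $C$ into itself.*

*Proof.* It suffices to find an extension with values in $H$ and compose it with $P_C$. By Zorn's lemma and the weak compactness of balls, we need only extend from a finite set $\{w_i\}$ to one more point. After a translation, this point is $0$.

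By the minimax theorem, the minimum of $\max_i\{\|y-f(w_i)\|^2-\Phi(\|w_i\|^2)\}$ over the convex hull of the $f(w_i)$ equals
$$\max_{(p_i)}\Big\{\frac12\sum_{i,j}p_ip_j\|f(w_i)-f(w_j)\|^2-\sum_ip_i\Phi(\|w_i\|^2)\Big\},$$
where $(p_i)$ runs over probability vectors. So it is enough to prove that
$$\sum_{i,j}p_ip_j\Phi(\|w_i-w_j\|^2)\le2\sum_ip_i\Phi(\|w_i\|^2).$$

On finitely many arguments, the concave nondecreasing function $\Phi$ agrees with a nonnegative combination of functions $s\mapsto\min\{s,t\}$. For one such function, let $E=\{i:\|w_i\|^2\le t\}$. The pairs in $E\times E$ contribute at most $2\sum_{i\in E}p_i\|w_i\|^2$, and the other pairs contribute at most $2t\sum_{i\notin E}p_i$. $\square$

We consider two conditions on a gauge:

- (G1) $\Psi(s)/s\to0$ as $s\to0$;
- (G2) there is a constant $p$ with $\Psi(2s)\le p\Psi(s)$ for all $s$.

Condition (G1) says that (6) supplies no Lipschitz constant below one. Condition (G2) and convexity give $s\Psi'(s)\le p\Psi(s)$ almost everywhere, and therefore
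$$\Psi(ts)\le t^p\Psi(s)\quad(t\ge1),\qquad\log\frac1{\Psi(s)}=O\Big(\log\frac1s\Big)\quad(s\to0).\tag{7}$$
Every gauge with $\Psi(s)\sim\kappa s^{1+a}$ at zero, where $\kappa,a>0$, satisfies both conditions. For (3) we have $\Phi'(s)=(1+\sqrt s)^{-3}$, so $\Psi$ is a gauge with $\Psi(s)\sim2s^{3/2}$.

A *path* is a pair $(\gamma,g)$ of nondecreasing, locally absolutely continuous functions on an interval, with $\gamma>0$ and $g\ge0$. Along a path we write $W=g+\Psi(\gamma)$, and we call $\int\sqrt{\gamma'g'}/W$ its *length*. For $0<t<1$, put
$$\Lambda(t)=\sup\Big\{\int\frac{\sqrt{\gamma'g'}}{g+\Psi(\gamma)}:\ (\gamma,g)\text{ is a path with }t\le\gamma\le1\Big\}.\tag{8}$$

**Lemma 3.** *Let $\Psi$ satisfy (G1) and (G2). Then the following hold:*

1. *A path with $\gamma\le1$ and $W\ge w>0$ has length at most $w^{-1/2}$. In particular, $\Lambda(t)<\infty$.*
2. *If $0<t'<t<1$, then $\Lambda(t)\le\Lambda(t')\le(1-t)^{-1/2}(t/t')^p\Lambda(t)$.*
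3. *$\Lambda(t)/\log(1/t)\to\infty$ as $t\to0$.*

*Proof.* (1) Since $g'\le W'$, the length is at most $(\int\gamma')^{1/2}(\int W'/W^2)^{1/2}\le w^{-1/2}$.

(2) The first inequality is clear. Given a path with $t'\le\gamma\le1$, replace $\gamma$ by $\tilde\gamma=t+(1-t)(\gamma-t')/(1-t')$. Then $t\le\tilde\gamma\le1$, $\tilde\gamma'\ge(1-t)\gamma'$, and $\tilde\gamma\le(t/t')\gamma$. Now apply (7).

(3) Given $\delta>0$, choose $t_1<1$ with $\Psi(s)\le\delta s$ on $[0,t_1]$. The path $g=\delta\gamma$, $t\le\gamma\le t_1$, has length at least $\log(t_1/t)/(2\sqrt\delta)$. $\square$

The following lemma uses truncations of $j^{-1/2}$, the classical almost extremal sequence for Hilbert's inequality [16].

**Lemma 4.** *For each $\eta\in(0,1)$ there is $R>0$ with the following property. Let $\mu\ge R$, let $k\ge1$ be an integer, and put $k'=\lceil ke^{(\pi-2\eta)\mu}\rceil$. Then there is a nonnegative nonincreasing sequence $(\varphi_j)_{j\ge0}$ with $\sum_j\varphi_j^2=1$ and*
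$$\mu\sum_{j=0}^{\ell-1}\varphi_j\varphi_{\ell-1-j}\ge\begin{cases}1,&k\le\ell\le k',\\ \sum_{j<\ell}\varphi_j^2,&1\le\ell\le k.\end{cases}\tag{9}$$

*Proof.* Choose $\delta\in(0,1)$ with $\int_0^1((x+\delta)(1-x+\delta))^{-1/2}dx\ge\pi-\eta$. Let $\varphi_j=(Z(j+\delta k))^{-1/2}$ for $j<k'$ and $\varphi_j=0$ otherwise, where
$$Z=\sum_{j<k'}\frac1{j+\delta k}\le\frac1\delta+\log\frac4\delta+(\pi-2\eta)\mu.$$
Take $R\ge2/\delta$ so large that the right side is at most $(\pi-\eta)\mu$ for $\mu\ge R$.

If $k\le\ell\le k'$, comparison on each interval $[j,j+1]$ gives
$$\sum_{j=0}^{\ell-1}\varphi_j\varphi_{\ell-1-j}\ge\frac1Z\int_0^\ell\frac{dx}{\sqrt{(x+\delta\ell)(\ell-x+\delta\ell)}}\ge\frac{\pi-\eta}Z\ge\frac1\mu.$$
If $\ell\le k$, the same sum is at least $\ell/(2kZ)$, whereas $\sum_{j<\ell}\varphi_j^2\le\ell/(\delta kZ)$. $\square$

We now describe the *test problem* with $N\ge2$ mappings. Let $C$ be the closed ball of radius $1/2$ about $0$ in $\ell^2$. Let $\mathbf e_1,\mathbf e_2,\dots$ be the unit vectors, with $\mathbf e_j=0$ for $j\le0$. Put
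$$d_n=\mathbf e_n-\frac1{N-1}\sum_{j=1}^{N-1}\mathbf e_{n-j},\qquad T_iw=w-2\sum_{\substack{n\ge1\\ n\equiv i\ (\mathrm{mod}\ N)}}\frac{\langle w,d_n\rangle_+}{\|d_n\|^2}\,d_n.\tag{10}$$

The vectors $d_n$ in one residue class have disjoint supports. The mapping $T_i$ replaces the coordinate along each of them by minus its absolute value. Hence $T_i$ is nonexpansive and idempotent, preserves the norm, and fixes $0$. For $N=2$, apart from the rule $w_1\mapsto-|w_1|$, the two mappings sort adjacent pairs of coordinates into decreasing order.

We take $F_m=0$, $A_m=0$, $\lambda=0$, $k_n=1$, $e_n=0$, and $\alpha_n=\beta_n=1$. Theorem W then applies, with $\theta_n=0$ and $y_n=T_{i(n)}x_n$.

**Lemma 5.** *Let $\nu\le\infty$. Suppose that $x_n\in C$ is supported on $\{j\ge n\}$, where its coordinates are nonnegative and nonincreasing, and that $x_n(n)>0$. Suppose that $b_n$ has nonnegative coordinates, is supported on $\{j\le n\}$, and satisfies $x_{n+1}+b_n\in C$. Assume that, for all integers $1\le n<m\le\nu$,*
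$$\|x_{n+1}-x_{m+1}\|\le\|x_n-x_m\|,\qquad\|b_n-b_m\|^2+\Psi(\|x_n-x_m\|^2)\le2\langle b_m,x_{n+1}\rangle.\tag{11}$$
*Then there is a $\Psi$-contraction $f$ of $C$ for which the points $x_n$, $n\le\nu$, are the iterates of (2) on the test problem, and*
$$\|x_n-y_n\|\ge2\sqrt{1-1/N}\;x_n(n).\tag{12}$$

*Proof.* Set $f(x_n)=x_{n+1}+b_n$ for $n\le\nu$. By the conditions on the supports, for $n<m$ we have
$$\|f(x_n)-f(x_m)\|^2=\|x_{n+1}-x_{m+1}\|^2+\|b_n-b_m\|^2-2\langle b_m,x_{n+1}\rangle.$$
Thus (11) implies (6), and Lemma 2 extends $f$ to $C$.

We have $\langle x_n,d_m\rangle=0$ for $m<n$, $\langle x_n,d_n\rangle=x_n(n)>0$, and $\langle x_n,d_m\rangle\le0$ for $m\ge n+N$. So $T_{i(n)}x_n$ is the reflection of $x_n$ in $d_n^\perp$. Since $\|d_n\|^2\le N/(N-1)$, this gives (12).

If $x_1,\dots,x_n$ are the first $n$ iterates, it also follows that
$$C_{n+1}=\{w\in C:\langle w,d_m\rangle\le0,\ 1\le m\le n\}.$$
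This set contains $x_{n+1}$. By induction on $j$, each of its points satisfies $w_j\le0$ for $j\le n$. Hence $\langle b_n,w-x_{n+1}\rangle=\langle b_n,w\rangle\le0$ on $C_{n+1}$. By (4), $P_{C_{n+1}}f(x_n)=x_{n+1}$. $\square$

In what follows, $\mathcal N(\varepsilon)$ denotes the supremum of the integers $\nu$ such that
$$\|x_n-y_n\|\ge\varepsilon+\sqrt{\theta_n},\quad1\le n\le\nu,\tag{13}$$
in some run of (2) that satisfies the hypotheses of Theorem W, with $\operatorname{diam}C\le1$ and $f$ a $\Psi$-contraction. The space, the numbers $M$ and $N$, and all other data are free.

## 3. Main Results

**Theorem 6.** *Let $\Psi$ be a gauge satisfying (G1) and (G2). Then*
$$\lim_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\Lambda(\varepsilon^2/2)}=\pi.\tag{14}$$
*Moreover, for each fixed $N\ge2$, the test problem admits a $\Psi$-contraction and a starting point, both depending on $\varepsilon$, such that $\|x_n-T_{i(n)}x_n\|\ge\varepsilon$ for all $n\le\nu$, where*
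$$\log\nu\ge(\pi-o(1))\,\Lambda\Big(\frac{N\varepsilon^2}{2(N-1)}\Big).\tag{15}$$

*Proof.* The proof has six steps. The first four give the upper bound. They average the nonlinear inequalities over time shifts and pass to frequencies, a device familiar from stability theory [17]. Fix $\eta\in(0,1)$. Implied constants depend only on $\eta$ and $\Psi$.

*Step 1. An inequality for each time lag.* Suppose that (13) holds with $\varepsilon\le1/12$. By Lemma 3(3), we may assume that $\nu\ge\varepsilon^{-3}$. For $1\le n\le\nu$, put
$$z_n=x_{n+1},\qquad v_n=x_{n+1}-f(x_n),$$
and extend both sequences with period $\nu$. Write $\operatorname{av}$ for the average over a period, and define
$$X(\ell)=\operatorname{av}\|z_{n+\ell}-z_n\|^2,\quad Y(\ell)=\operatorname{av}\|v_{n+\ell}-v_n\|^2,\quad c(\ell)=\operatorname{av}\langle v_n,z_{n+\ell}-z_n\rangle.$$

Let $\ell\ge1$. If $1\le n\le\nu-\ell$, then $z_{n+\ell}\in C_{n+1}$, so the corresponding term of $c(\ell)$ is nonnegative by (4). Every other term is at least $-1$. Therefore $c(\ell)\ge-\ell/\nu$.

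For $2\le n\le\nu-\ell$, inequality (6) reads
$$\|(z_{n+\ell}-z_n)-(v_{n+\ell}-v_n)\|^2\le\Phi(\|z_{n+\ell-1}-z_{n-1}\|^2).$$
There are at most $2\ell$ other indices in a period. For them the left side is at most $1$ and the right side is nonnegative. We average, apply Jensen's inequality, and use the identity
$$\operatorname{av}\langle v_{n+\ell}-v_n,z_{n+\ell}-z_n\rangle=-c(\ell)-c(-\ell).$$
The result is
$$Y(\ell)+\Psi(X(\ell))\le-2c(\ell)-2c(-\ell)+\frac{2\ell}\nu\le2\big(c(\ell)-c(-\ell)\big)+\frac{6\ell}\nu.\tag{16}$$

*Step 2. The path of a run.* In the complexification of $H$, expand $z_n=\sum_\xi\hat z_\xi e^{in\xi}$ and $v_n=\sum_\xi\hat v_\xi e^{in\xi}$, where $\xi\in(2\pi/\nu)\mathbb Z\cap(-\pi,\pi]$. For $\xi\ne0$, let $s_\xi=-\log|\tan(\xi/2)|$. For real $s$, define
$$\gamma(s)=\sum_{\xi\ne0}\frac{2\|\hat z_\xi\|^2}{1+e^{-2(s-s_\xi)}},\qquad g(s)=\sum_{\xi\ne0}\frac{2\|\hat v_\xi\|^2}{1+e^{-2(s-s_\xi)}},$$
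$$J_k(s)=\sum_{\xi\ne0,\pi}\|\hat z_\xi\|\|\hat v_\xi\|\operatorname{sech}^k(s-s_\xi),\quad k=1,2.$$
Here $s_\pi=-\infty$, so the terms of $\gamma$ and $g$ with $\xi=\pi$ are constant.

Both $\gamma$ and $g$ are nondecreasing. Parseval's identity gives $\gamma\le\nu^{-2}\sum_{n,m=1}^\nu\|z_n-z_m\|^2\le1$ and $g\le2$. Thus $W=g+\Psi(\gamma)\le3$. The derivative of $2/(1+e^{-2x})$ is $\operatorname{sech}^2x$, so the Cauchy-Schwarz inequality yields
$$J_2\le\sqrt{\gamma'g'}.\tag{17}$$

For $s>0$, put $\tau=e^s$ and $\rho=(\tau-1)/(\tau+1)$. Let $\mathbb E$ denote the mean over $\ell\ge1$ with weights $(1-\rho)\rho^{\ell-1}$. Summing geometric series, we get
$$\mathbb E\ell=\frac{\tau+1}2,\qquad1-\mathbb Ee^{i\ell\xi}=(1+\tau^{-1})\frac{\zeta^2-i\zeta}{1+\zeta^2},\quad\zeta=\tau\tan\frac\xi2,\tag{18}$$
with the limiting value at $\xi=\pi$. Since $|\zeta|=e^{s-s_\xi}$, it follows that
$$\mathbb EX(\ell)=(1+\tau^{-1})\gamma(s),\qquad\mathbb EY(\ell)=(1+\tau^{-1})g(s),$$
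$$\big|\mathbb E(c(\ell)-c(-\ell))\big|\le\sum_\xi2|\mathbb E\sin\ell\xi|\,\|\hat z_\xi\|\|\hat v_\xi\|=(1+\tau^{-1})J_1(s).$$
Convexity and $\Psi(0)=0$ give $\mathbb E\Psi(X(\ell))\ge(1+\tau^{-1})\Psi(\gamma(s))$. Applying $\mathbb E$ to (16), we obtain
$$W(s)\le2J_1(s)+\frac{3e^s}\nu,\quad s>0.\tag{19}$$

*Step 3. The starting point of the path.* Take $s=s_0:=\log(1/\varepsilon)$, so that $\tau=1/\varepsilon$. For $1\le n<\nu$, the point $\mathbb Ex_{n+\ell+1}$ lies in $C_{n+2}$. By (5) and (13), its distance from $z_n=x_{n+1}$ is at least $\varepsilon/2$. It differs from the periodic mean $\mathbb Ez_{n+\ell}$ by at most $\rho^{\nu-n}$, which is the total weight of the lags $\ell>\nu-n$. Hence
$$\|z_n-\mathbb Ez_{n+\ell}\|^2\ge\frac{\varepsilon^2}4-\varepsilon\rho^{\nu-n}.$$
This holds trivially for $n=\nu$ as well.

By (18), the average of the left side is $(1+\varepsilon)^2\gamma(s_0)/2$. Since $\sum_{j\ge0}\rho^j\le1/\varepsilon$, the average of the right side is at least $\varepsilon^2/4-1/\nu\ge\varepsilon^2/4-\varepsilon^3$. Consequently,
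$$\gamma(s_0)\ge t_\varepsilon:=(1-6\varepsilon)\frac{\varepsilon^2}2\ge\frac{\varepsilon^2}4.$$
Now (8) and (17) give
$$\int_{s_0}^\infty\frac{J_2}W\le\Lambda(t_\varepsilon).\tag{20}$$

*Step 4. The upper bound.* We compare $J_1$ with $J_2$ by means of a slowly varying weight. Put $D=\log(3/\Psi(t_\varepsilon))$, which is $O(\log(1/\varepsilon))$ by (7). Let $\overline W=W$ on $[s_0,\infty)$ and $\overline W=3$ on $(-\infty,s_0)$, and define
$$\frac1{\omega(s)}=\sup_{u\in\mathbb R}\overline W(u)e^{-\eta|s-u|}.$$
Then $\omega\le1/\overline W$, and $\log\omega$ is $\eta$-Lipschitzian.

If $s\ge s_0+D/\eta$, no $u\le s$ contributes more than $W(s)$ to the supremum. For such $s$ we therefore have $\omega(s)W(s)=1$, unless
$$\log W(u)-\log W(s)>\eta(u-s)\quad\text{for some }u>s.$$
By F. Riesz's rising sun lemma, the points $s>s_0$ with this property form disjoint open intervals, over each of which $\log W$ increases by at least $\eta$ times the length. The total increase of $\log W$ on $[s_0,\infty)$ is at most $D$. Hence $\omega W=1$ on $[s_0,\infty)$ outside a set of measure at most $2D/\eta$.

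Let $s_1=\log(\eta\nu)-D$. By (19), $(1-\eta)W\le2J_1$ for $s_0\le s\le s_1$. Therefore
$$(1-\eta)\Big(s_1-s_0-\frac{2D}\eta\Big)\le2\int_{\mathbb R}\omega J_1,\tag{21}$$
which is trivial if $s_1<s_0$.

Next put
$$\pi_\eta=\frac{2\int_{\mathbb R}e^{\eta|x|}\operatorname{sech}x\,dx}{\int_{\mathbb R}e^{-\eta|x|}\operatorname{sech}^2x\,dx}.$$
Since $\int\operatorname{sech}=\pi$ and $\int\operatorname{sech}^2=2$, we have $\pi_\eta\to\pi$ as $\eta\to0$. For each frequency, $e^{-\eta|x|}\le\omega(s_\xi+x)/\omega(s_\xi)\le e^{\eta|x|}$. Comparing the sums term by term, and then using (17) and (20), we get
$$2\int_{\mathbb R}\omega J_1\le\pi_\eta\int_{\mathbb R}\omega J_2\le\pi_\eta\Big(\Lambda(t_\varepsilon)+\frac13\int_{-\infty}^{s_0}\sqrt{\gamma'g'}\Big)\le\pi_\eta\big(\Lambda(t_\varepsilon)+1\big).$$
Together with (21), this gives
$$\log\nu\le\frac{\pi_\eta}{1-\eta}\Lambda(t_\varepsilon)+O\Big(\log\frac1\varepsilon\Big).$$
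Apply Lemma 3(2) and (3), and then let $\eta\to0$. The upper limit in (14) is at most $\pi$.

*Step 5. Discretization of an almost longest path.* Fix $N\ge2$ and put $t=N\varepsilon^2/(2(N-1))$, with $\varepsilon$ small. Choose a path on a compact interval with $t\le\gamma\le1$ and length at least $\Lambda(t)-1$. Remove the part on which $W>\Psi(1/4)$. By Lemma 3(1), this costs $O(1)$ in length. On the remaining part, $\gamma\le1/4$ and $g\le1/4$.

By (7), we can divide this part into $O(\log(1/t))$ consecutive arcs, along each of which $W$ grows by a factor of at most $1+\eta$. For the $i$th arc, let $\Delta_i=(\gamma_i,g_i)$ be the increment of $(\gamma,g)$, let $W_i$ be the final value of $W$, and put
$$\mu_i=\frac{\sqrt{\gamma_ig_i}}{W_i}.$$
By the Cauchy-Schwarz inequality, the arc has length at most $(1+\eta)\mu_i$.

Discard the arcs with $\mu_i<R$, where $R$ comes from Lemma 4. Number the others $1,\dots,Q$ in their original order. Then
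$$\sum_{i=1}^Q\mu_i\ge\frac{\Lambda(t)}{1+\eta}-O\Big(\log\frac1t\Big).\tag{22}$$
In particular, $Q\ge1$ for small $\varepsilon$.

The function $V(x,y)=y+\Psi(x)$ is convex, nonnegative and nondecreasing on the positive quadrant, and $V((t,0)+\Delta_1+\dots+\Delta_i)\le W_i$. It follows that, for all $S_1,\dots,S_Q\in[0,1]$ and $1\le i\le Q$,
$$V\Big((t,0)+\sum_kS_k\Delta_k\Big)\le W_i+\sum_{k>i}S_kW_k.\tag{23}$$
Indeed, the partial sum up to index $i$ has value at most $W_i$. If $B$ is the partial sum preceding index $k$, then
$$V(B+S_k\Delta_k)\le(1-S_k)V(B)+S_kV(B+\Delta_k)\le V(B)+S_kW_k.$$

*Step 6. A run that follows the path.* Put $n_1=1$, $n_{i+1}=\lceil n_ie^{(\pi-2\eta)\mu_i}\rceil$, and $\nu=n_{Q+1}$. Let $\varphi^{(i)}$ be given by Lemma 4 for $\mu=\mu_i$ and $k=n_i$. Define nonnegative nonincreasing sequences $(K_j)_{j\ge0}$ and $(L_j)_{j\ge0}$ by
$$2K_j^2=t\,\mathbf 1_{\{j=0\}}+\sum_i\gamma_i\big(\varphi^{(i)}_j\big)^2,\qquad2L_j^2=\sum_ig_i\big(\varphi^{(i)}_j\big)^2,$$
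and put
$$x_n=\sum_{j\ge n}K_{j-n}\mathbf e_j,\qquad b_n=\sum_{j=1}^nL_{n-j}\mathbf e_j.$$
Then $\|x_n\|^2\le1/8$ and $\|b_n\|^2\le1/8$. Since $x_{n+1}\perp b_n$, both $x_n$ and $x_{n+1}+b_n$ lie in $C$. The first condition in (11) holds with equality.

To verify the second, let $1\le n<m\le\nu$. Put $\ell=m-n$ and $S_k=\sum_{j<\ell}(\varphi_j^{(k)})^2$, and choose $i$ with $n_i\le\ell\le n_{i+1}$. Since $(K_j-K_{j+\ell})^2\le K_j^2-K_{j+\ell}^2$, and likewise for $L$, we have
$$\|x_n-x_m\|^2\le2\sum_{j<\ell}K_j^2=t+\sum_kS_k\gamma_k,\qquad\|b_n-b_m\|^2\le2\sum_{j<\ell}L_j^2=\sum_kS_kg_k.$$
By (23),
$$\|b_n-b_m\|^2+\Psi(\|x_n-x_m\|^2)\le W_i+\sum_{k>i}S_kW_k.$$

On the other hand, the Cauchy-Schwarz inequality gives $2K_jL_{j'}\ge\sum_kW_k\mu_k\varphi_j^{(k)}\varphi_{j'}^{(k)}$. Since $\ell\le n_k$ for $k>i$, we conclude from (9) that
$$2\langle b_m,x_{n+1}\rangle=2\sum_{j=0}^{\ell-1}K_jL_{\ell-1-j}\ge W_i+\sum_{k>i}S_kW_k.$$
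This proves (11).

By Lemma 5, the first $\nu$ residuals are at least $2\sqrt{1-1/N}\sqrt{t/2}=\varepsilon$. Also $\log\nu\ge(\pi-2\eta)\sum_i\mu_i$. As $\eta$ is arbitrary, (22) and Lemma 3(3) give (15). By Lemma 3(2), the lower limit in (14) is at least $\pi(1-1/N)^p$. Letting $N\to\infty$ proves (14). $\square$

The cost found in Theorem 6 comes from evaluating $f$ at every step. It disappears if $f$ is evaluated rarely.

**Theorem 7.** *Assume the hypotheses of Theorem W, with $\operatorname{diam}C\le1$ and an arbitrary Meir-Keeler contraction $f$. Replace the last line of (2) by*
$$x_{n+1}=P_{C_{n+1}}f(x_{2^k}),\qquad2^k\le n<2^{k+1}.\tag{24}$$
*Then $x_n$ converges in norm to $q=P_\Omega f(q)$. For each $\varepsilon>0$, there is $n\le4+16\varepsilon^{-2}$ with $\|x_n-y_n\|<\varepsilon+\sqrt{\theta_n}$.*

*Proof.* We use two facts from the proof of [7, Theorem 10], which hold however $x_{n+1}\in C_{n+1}$ is chosen. The sets $C_n$ are closed and convex and contain $\Omega$ (Steps 2 and 3 there). If $x_n$ converges in norm, its limit belongs to $\Omega$ (Steps 5 and 6 there).

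Choose a gauge for $f$ by Lemma 1, and put $C_\infty=\bigcap_nC_n$. By [2], the Meir-Keeler contraction $P_{C_\infty}f$ has a fixed point $q$. Since the sets decrease, $P_{C_n}f(q)\to q$ (see [18]). Moreover,
$$\|x_{n+1}-q\|\le\|f(x_{2^k})-f(q)\|+\|P_{C_{n+1}}f(q)-q\|.$$
Thus $s=\limsup_n\|x_n-q\|^2$ satisfies $s\le s-\Psi(s)$, and so $s=0$. Hence $q\in\Omega\subset C_\infty$, which gives $q=P_\Omega f(q)$.

For $2^k<n<2^{k+1}$ and $w=f(x_{2^k})$, inequality (4) gives
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-w\|^2-\|x_n-w\|^2.$$
These $2^k-1$ squared steps have sum at most $1$. Take the least $k$ with $2^k>1+4\varepsilon^{-2}$. One of the steps is then shorter than $\varepsilon/2$, and $2^{k+1}\le4+16\varepsilon^{-2}$. Now apply (5). $\square$

For gauges of power type, Theorem 6 takes the following form.

**Theorem 8.** *Let $\Psi$ be a gauge with $\Psi(s)\sim\kappa s^{1+a}$ as $s\to0$, where $\kappa,a>0$. Let $c_a$ be the supremum of $\int\sqrt{\gamma'g'}/(g+\gamma^{1+a})$ over all paths with $\gamma\ge1$. Then*
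$$\log\mathcal N(\varepsilon)\sim\frac{\pi\,2^{a/2}c_a}{\sqrt\kappa}\,\varepsilon^{-a},\qquad\frac{\sqrt{1+a}}a\le c_a\le\frac{2\sqrt{1+a}}a.\tag{25}$$
*In particular, there is a constant $B$, depending only on $\Psi$, such that every run admitted in the definition of $\mathcal N$ satisfies*
$$\min_{n\le\nu}\big(\|x_n-y_n\|-\sqrt{\theta_n}\big)\le B(\log\nu)^{-1/a},\quad\nu\ge2.\tag{26}$$

*Proof.* The path $g=\gamma^{1+a}$ gives the lower bound for $c_a$. For the upper bound, put $W=g+\gamma^{1+a}\ge1$ and $\vartheta=a/(2+2a)$. Then
$$\Big(\int\frac{\sqrt{\gamma'g'}}W\Big)^2\le\int\frac{W'}{W^{1+\vartheta}}\int\frac{\gamma'}{\gamma^{(1+a)(1-\vartheta)}}\le\frac1\vartheta\cdot\frac2a=\frac{4(1+a)}{a^2}.$$

Given $\eta\in(0,1)$, choose $t_1<1$ such that $\Psi(s)/(\kappa s^{1+a})\in[1-\eta,1+\eta]$ for $0<s\le t_1$. By Lemma 3(1), restricting (8) to paths with $\gamma\le t_1$ changes $\Lambda(t)$ by $O(1)$. Substitute $\gamma=t\tilde\gamma$ and $g=\kappa t^{1+a}\tilde g$. Up to a factor between $(1+\eta)^{-1}$ and $(1-\eta)^{-1}$, the restricted supremum is $(\kappa t^a)^{-1/2}$ times the supremum defining $c_a$, taken over $1\le\tilde\gamma\le t_1/t$. The latter increases to $c_a$ as $t\to0$.

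Hence $\Lambda(t)\sim c_a(\kappa t^a)^{-1/2}$, and (25) follows from Theorem 6. Inverting the bound on $\mathcal N$ gives (26). $\square$

In Theorem 6 the contraction depends on $\varepsilon$. Our last result shows that the order in (26) is attained by one problem at all times.

**Theorem 9.** *Let $\Psi$ be as in Theorem 8. For the test problem with $N=2$, there are a $\Psi$-contraction $f$, a starting point, and $\delta>0$ such that the iterates of (2) satisfy*
$$\|x_n-T_{i(n)}x_n\|\ge\delta\,(\log(n+2))^{-1/a},\quad\forall n\ge1.\tag{27}$$
*In particular, there is a mapping $f$ satisfying (3) for which every residual is at least $\delta(\log(n+2))^{-2}$.*

*Proof.* Put
$$l_j=\log(j+2),\qquad s_j=\delta l_j^{-1/a},\qquad t_j=s_jl_j^{-1/2}.$$
Let $\chi_j=(j+1)^{-1/2}$ for $j\ge0$ and $\chi_j=0$ for $j<0$. Define
$$x_n=s_n\mathbf e_n+\sum_{j\ge n}t_j\chi_{j-n}\mathbf e_j,\qquad b_n=\sum_{j=1}^ns_j^at_j(\chi_{n-j}+\chi_j)\mathbf e_j.$$
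These vectors have the supports, signs and monotonicity required in Lemma 5. Below, the constants in $\lesssim$ and $\gtrsim$ depend on $\Psi$ but not on $\delta$, $n$ or $m$.

For $n<m$,
$$\|x_n-x_m\|^2=\sum_jt_j^2(\chi_{j-n}-\chi_{j-m})^2+s_n^2+s_m^2+2s_nt_n+2s_mt_m(1-\chi_{m-n}).$$
Since $s_j$ and $t_j$ decrease, none of these five terms increases when $(n,m)$ is replaced by $(n+1,m+1)$. This is the first condition in (11).

For fixed $r>0$, we have $\sum_{j>n}j^{-1}l_j^{-1-r}=O(l_n^{-r})$. Splitting the first sum below at $j=2n$ and the second at $j=\sqrt n$, we obtain
$$\sum_{j\ge n}t_j^2\chi_{j-n}^2\lesssim t_n^2l_n+\sum_{j>2n}\frac{t_j^2}j\lesssim s_n^2,$$
$$\sum_{j\le n}s_j^{2a}t_j^2\chi_{n-j}^2\lesssim\frac{\delta^{2+2a}}{\sqrt n}+s_n^{2a}t_n^2l_n\lesssim s_n^{2+2a},\qquad\sum_{j>n}s_j^{2a}t_j^2\chi_j^2\lesssim s_n^{2+2a}.$$
Thus $\|x_n\|\lesssim s_n\le\delta$ and $\|b_n\|\lesssim\delta^{1+a}$. So $x_n$ and $x_{n+1}+b_n$ lie in $C$ when $\delta$ is small. Since $\Psi(s)\lesssim s^{1+a}$ on $[0,\infty)$, the same estimates give
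$$\|b_n-b_m\|^2+\Psi(\|x_n-x_m\|^2)\lesssim s_n^{2+2a},\quad n<m.\tag{28}$$

Finally, let $k=\min\{m-n,n\}$ and $n<j\le n+k$. Then $x_{n+1}(j)\ge t_{2n}k^{-1/2}$. Also $b_m(j)\ge s_{2n}^at_{2n}(3k)^{-1/2}$, by the term $\chi_{m-j}$ if $k=m-n$ and by the term $\chi_j$ if $k=n$. Since $1/l_j=\delta^{-a}s_j^a$, summing over these $k$ indices gives
$$\langle b_m,x_{n+1}\rangle\ge\frac{s_{2n}^at_{2n}^2}{\sqrt3}=\frac{\delta^{-a}s_{2n}^{2+2a}}{\sqrt3}\gtrsim\delta^{-a}s_n^{2+2a}.\tag{29}$$
For small $\delta$, (28) and (29) imply the second condition in (11) for all $n<m$. Lemma 5 with $\nu=\infty$ now gives (27), because $x_n(n)\ge s_n$. $\square$

**Remark 10.** The lower bounds use $\alpha_n=\beta_n=1$ and at least two mappings. Our construction reaches the constant in (14) only as $N\to\infty$, and we have not evaluated $c_a$ in closed form. Unbounded dimension is essential: by (5), iterates satisfying (13) are at mutual distances at least $\varepsilon/2$, so in $\mathbb R^d$ there are only $O(\varepsilon^{-d})$ of them.
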